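# Sharp Limits of the Generalized Independent Noise Condition for Estimating Latent Hierarchical Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods based on the Generalized Independent Noise (GIN) condition learn causal relations among latent variables under the assumption that every latent set of size $p$ has $2p$ pure children. We determine how far this assumption can be weakened, and where it is too weak. For hierarchies of latent sets of size $p$, each with at most $\Delta\ge2$ parent sets and at least $m$ pure children, we prove that GIN conditions identify every graph if and only if $m>(2-1/\Delta)p$. Thus $2p$ can be lowered for sparse graphs and is exactly optimal in general. With $2p-1$ children, an arbitrary DAG on a positive fraction of the latent sets can be invisible to all GIN and rank tests. When sizes differ, what matters is how the children split into two groups. If child sets have size at most $q$, where $q\ge p$, the number of pure children needed is exactly $\max(p+q,3p-2)$. Finally, without a size bound, no number of pure children suffices for any method: any two DAGs occur as the top-level structures of two hierarchical models with the same observed distribution. In particular, the identifiability theorem of Xie et al. (2024) needs an additional hypothesis.

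## 1. Introduction

In many applications of causal discovery, the variables of interest are latent and are seen only through noisy indicators. Recovering their causal structure then requires assumptions about how they are measured. The most common one asks each latent variable, or each set of latent variables acting together, to have enough *pure children*.

One line of work uses second-order statistics. Tetrad constraints locate latent variables (Silva et al., 2006), and trek separation describes all rank constraints on a covariance matrix (Sullivant et al., 2010). With these constraints, Huang et al. (2022) recover latent hierarchies from $p+1$ pure children and further neighbors per set of size $p$, up to Markov equivalence.

A second line uses non-Gaussianity to find causal directions. Xie et al. (2020) introduced the GIN condition and identified measurement models with $2p$ observed pure children per set. Xie et al. (2022) treated hierarchies of scalar latent variables. Xie et al. (2024) combined the two settings, requiring $2p$ pure children that may themselves be latent. Jin et al. (2024) group variables into atomic units and give a sufficient pure-children condition in terms of these units.

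Less is known about necessity. The closest work is that of Dai et al. (2022), who showed that GIN fails for scalar latent variables with one indicator each, and introduced the stronger Transformed Independent Noise (TIN) condition. Adams et al. (2021) and Dai et al. (2026) characterize identifiability and equivalence from the full distribution. To our knowledge, these results leave open whether GIN needs $2p$ children when $p>1$, and whether $2p$ children really suffice in a hierarchy. We answer both questions. Our contributions are as follows.

1. For latent sets of equal size, we establish the sharp threshold $(2-1/\Delta)p$ (Theorem 3). The positive half includes locating the latent variables. The negative half applies to every algorithm based on GIN and rank tests. Below $2p$, adjacencies can be lost as well as directions (Theorem 4).
2. For arbitrary sizes, we introduce the *defect* of a latent set and show that it governs what GIN can identify (Theorems 1 and 2). This gives the exact count $\max(p+q,3p-2)$ (Corollary 2). It also gives a counterexample, with eight observed variables, to Theorem 6 of Xie et al. (2024).
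3. We show that, even with arbitrarily many pure children, any latent DAG can be exchanged for any other without changing the observed distribution (Theorem 5).

Section 2 fixes the setting, Section 3 develops the defect, and Section 4 derives the limits. Section 5 concludes. Proofs are in Appendix A.

## 2. Background

### 2.1 Notation and Model

We consider linear non-Gaussian acyclic models on $\mathbf V=\mathbf X\cup\mathbf L$, where $\mathbf X$ is observed and $\mathbf L$ is latent:
$$V_i=\sum_{V_j\in\mathrm{Pa}(V_i)}b_{ij}V_j+\varepsilon_i .$$
The noise terms are independent and non-Gaussian, with finite positive variances. We write $\mathbf V=M\varepsilon$ and let $\Sigma$ be the covariance matrix of $\mathbf V$. Every vertex counts as its own ancestor and descendant.

We assume *rank faithfulness*: each submatrix of $\Sigma$ has the largest rank that the graph allows. This holds for almost all weights and variances.

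Xie et al. (2024) call the following condition a minimal latent hierarchical structure.

**Condition 1.** Every latent variable belongs to a latent set $\mathcal L$ with at least $2|\mathcal L|+1$ neighbors, to which it is joined by a weight matrix of rank $|\mathcal L|$. Among the neighbors are $2|\mathcal L|$ pure children: given $\mathcal L$, they are pairwise independent, independent of the non-descendants of $\mathcal L$, and independent of its other neighbors.

### 2.2 GIN and Rank Tests

Let $\mathbf Y,\mathbf Z\subseteq\mathbf X$, possibly overlapping.

**Definition 1 (GIN Condition).** $\mathrm{GIN}(\mathbf Z,\mathbf Y)$ holds if $\omega^\top\Sigma_{\mathbf Y,\mathbf Z}=0$ has a nonzero solution, and $\omega^\top\mathbf Y$ is independent of $\mathbf Z$ for every solution.

This is the formulation of Dai et al. (2022), which makes explicit the case where $\omega$ is not unique up to scale.

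Let $\rho(\mathbf Z,\mathbf Y)=\operatorname{rank}\Sigma_{\mathbf Y,\mathbf Z}$. A *cut* is a set of variables meeting every directed path from $\mathrm{An}(\mathbf Z)$ to $\mathbf Y$, including paths of length zero. Let $\tau(\mathbf Z,\mathbf Y)$ be the minimum size of a cut. The next lemma is essentially the graphical criterion of Dai et al. (2022), whose TIN test measures $\tau$.

**Lemma 1 (Graphical Criterion).** We have $\tau(\mathbf Z,\mathbf Y)=\operatorname{rank}M_{\mathbf Y,\mathrm{An}(\mathbf Z)}\ge\rho(\mathbf Z,\mathbf Y)$, and $\tau$ is determined by the distribution of $\mathbf X$. Moreover,
$$\mathrm{GIN}(\mathbf Z,\mathbf Y)\iff\rho(\mathbf Z,\mathbf Y)=\tau(\mathbf Z,\mathbf Y)<|\mathbf Y|.$$
If $\rho=\tau$ for $(\mathbf Z,\mathbf Y)$, then the same holds when $\mathbf Y$ is replaced by any subset.

Two graphs on the same observed variables are *GIN-equivalent* if they satisfy the same GIN conditions. They are *test-equivalent* if they also have the same function $\rho$. No algorithm that sees the data only through GIN and rank oracles can distinguish test-equivalent graphs. This includes the LaHiCaSl algorithm of Xie et al. (2024), whose tests on latent variables are carried out on observed descendants.

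### 2.3 Block Graphs

In a *block graph*, the variables are partitioned into *nodes*. An edge $u\to v$ means that every variable of $u$ is a parent of every variable of $v$. There are no edges inside a node. Each observed variable forms its own node, with one parent node and no children. We write $p_v$ for the size of $v$, and $p(S)=\sum_{v\in S}p_v$.

A *measurement tree* is a block graph that is a tree directed away from a latent root, in which the children of each latent node $v$ have total size at least $p_v$. Given disjoint measurement trees and a DAG $D$ on their roots, $\mathcal G(D)$ is the block graph obtained by adding the edges of $D$.

## 3. The Defect of a Latent Set and Its Implications

A GIN test uses the descendants of a latent set in two roles, some in $\mathbf Z$ and some in $\mathbf Y$. A child node cannot serve in both roles, because $\omega^\top\mathbf Y$ must cancel all of its noise once it is an ancestor of $\mathbf Z$. This motivates the following quantity.

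**Definition 2 (Defect).** Let $v$ be the root of a measurement tree. Its *defect* $t_v$ is the least $t\ge0$ for which its children in the tree can be divided into groups $A_v$ and $B_v$ with
$$p(A_v)\ge p_v,\qquad p(B_v)\ge p_v-t .$$
The group $B_v$ may be empty. We write $t(S)=\sum_{v\in S}t_v$.

For example, a root of size $p$ with $m\ge p$ children, all observed, has defect $\max(0,2p-m)$. A root with a single child node has defect $p$, however large that node is. Zero defect is close in spirit to the condition of Jin et al. (2024), and we claim no novelty for its sufficiency. Our results concern positive defect.

Fix groups attaining $t_v$. Choose a set $\mathbf Z_v$ of $p_v$ observed descendants of $A_v$, and a set $\mathbf Y_v$ of $p_v-t_v$ observed descendants of $B_v$. We choose each set to be reachable from $v$ by vertex-disjoint directed paths, which is possible by induction on the tree. Since edges between nodes are complete, the paths may start at any distinct variables of $v$.

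**Lemma 2 (Testing with Borrowed Surrogates).** Let $v$ be a root of one of the trees, with parent set $P$ in $D$. Let $S\subseteq N$ be sets of other roots, let $\mathbf Q\subseteq\mathbf Z_v$, and put
$$\mathbf Z=\bigcup_{w\in N}\mathbf Z_w,\qquad\mathbf Y=\mathbf Q\cup\bigcup_{w\in S}\mathbf Y_w .$$
The following hold in $\mathcal G(D)$.

- (a) If $v\in\mathrm{An}(N)$, then $\tau(\mathbf Z,\mathbf Y)=|\mathbf Y|$, so GIN fails.
- (b) If $P\subseteq N$ and $t(P\cap S)+p(P\setminus S)\ge|\mathbf Q|$, then $\tau(\mathbf Z,\mathbf Y)=|\mathbf Y|$, so GIN fails.
- (c) If $v\notin\mathrm{An}(N)$, $P=S$ and $|\mathbf Q|>t(S)$, then $\mathrm{GIN}(\mathbf Z,\mathbf Y)$ holds.

Intuitively, the parents of $v$ are $t(S)$ surrogates short and borrow them from $v$. The node $v$ can lend $p_v-1$ surrogates and keep one for itself.

**Theorem 1 (Identifiability under Small Defect).** Fix the measurement trees. Suppose that $t_v<p_v$ and $t(\mathrm{Pa}_D(v))<p_v$ for every node $v$ of $D$. Then $\mathcal G(D')$ is GIN-equivalent to $\mathcal G(D)$ only if $D'=D$.

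The next theorem shows that no other choice of tests can borrow more.

**Theorem 2 (Undetectable Edge Reversal).** Let $u,v$ be two of the roots, and let $P$ be the set of remaining roots, carrying any DAG. Make every node of $P$ a parent of both $u$ and $v$. Let $\mathcal G_1$ have the further edge $u\to v$, and let $\mathcal G_2$ have $v\to u$ instead. If
$$t(P)+t_u\ge p_v\quad\text{and}\quad t(P)+t_v\ge p_u,$$
then $\mathcal G_1$ and $\mathcal G_2$ are test-equivalent. Otherwise they are not GIN-equivalent.

**Corollary 1.** Let a measurement tree have root size $p$ and defect $t$, and let $\Delta\ge1$. GIN conditions distinguish all DAGs of in-degree at most $\Delta$, on any number of copies of this tree, if and only if $\Delta t<p$. Without a degree bound, they do so if and only if $t=0$.

## 4. Limits of GIN for Estimating Latent Hierarchical Models

We first treat latent sets of equal size, with the whole graph unknown. We then turn to unequal sizes, and finally to methods that use the full distribution.

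### 4.1 Latent Sets of Equal Size

Call a node of a block graph *pure* if each of its descendants, itself included, has exactly one parent node. Variables in pure child nodes are pure children in the sense of Condition 1.

Let $\mathcal H(p,m,\Delta)$ be the class of block graphs in which every latent node has:

- size $p$ and at most $\Delta$ parent nodes;
- neighbors of total size at least $2p+1$;
- pure children, latent or observed, of total size at least $m$.

For $m=2p$, these graphs satisfy Condition 1.

**Theorem 3 (Sharp Threshold).** Let $p\ge1$ and $\Delta\ge2$.

1. If $m>(2-1/\Delta)p$, then GIN-equivalent graphs in $\mathcal H(p,m,\Delta)$ are identical up to the names of the latent variables.
2. If $m\le(2-1/\Delta)p$, then $\mathcal H(p,m,\Delta)$ contains two test-equivalent graphs that differ in the direction of an edge between latent sets. Every latent set in these graphs has at least $m$ observed pure children.

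Thus the least sufficient number of pure children is $2p-\lfloor(p-1)/\Delta\rfloor$. It equals $2p$ exactly when $\Delta\ge p$.

**Example 1.** Let $\Delta=2$. Sets of size ten need sixteen pure children rather than twenty. Sets of size two need all four: if $w\to u$, $w\to v$ and $u\to v$, and each set has three observed children, then the edge $u\to v$ can be reversed undetectably.

In dense graphs, one missing child can cost much more than one direction.

**Theorem 4 (An Invisible Latent DAG).** Let $P$ and $R$ be disjoint sets of $d$ and $r$ latent nodes of size $p$, each node having exactly $m$ observed children. Make every node of $P$ a parent of every node of $R$, and put no edges within $P$. If $(d+r)m<2dp$, then all choices of a DAG on $R$ give test-equivalent graphs.

With $k=d+r$ latent sets, any $r<(1-m/(2p))k$ is allowed. For fixed $p$ and $m=2p-1$, one equivalence class therefore contains $2^{\Omega(k^2)}$ graphs, whereas at $m=2p$ each graph is identified.

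**Remark 1.** When $m\ge p+1$, the graphs in Theorem 4 can be distinguished by their distributions. Take $\mathbf Z_w$ to be one child of $w$, and $\mathbf Y_w$ to be $p$ other children. The proofs of Lemma 2 and Theorem 1 then apply with all defects set to zero and with "$\tau<|\mathbf Y|$" in place of GIN. The obstacle here is that GIN obtains $\omega$ from $\Sigma_{\mathbf Y,\mathbf Z}$.

### 4.2 Latent Sets of Unequal Size

When sizes differ, $2p$ pure children need not give zero defect.

**Corollary 2 (Exact Number of Pure Children).** Let $q\ge p$. Consider the measurement trees whose root has size $p$ and has child nodes of size at most $q$, with total size at least $m$. GIN conditions distinguish all DAGs on copies of each such tree if and only if
$$m\ge\max(p+q,\;3p-2).$$

So for $p\ge3$, the count $2p$ is too small even when no child set is larger than its parent. If $q$ is unbounded, no count suffices.

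**Example 2.** Let $U$ and $V$ be scalar latent variables with measurement trees
$$U\to\{L_1,L_2\}\to X_1,\dots,X_4,\qquad V\to\{L_3,L_4\}\to X_5,\dots,X_8 .$$
Add either $U\to V$ or $V\to U$. Both graphs satisfy Condition 1. Each of $U$ and $V$ has two pure children and three neighbors, and each pair has four pure children and five neighbors. Both defects equal one, so the graphs are test-equivalent by Theorem 2 with $P=\emptyset$.

Theorem 6 of Xie et al. (2024) asserts that, under Condition 1, LaHiCaSl identifies the causal relations between latent sets. Example 2 contradicts this statement. It counts members of one latent set as separate pure children, as Figure 1 of that paper also does. The gap is in the proof of their Proposition 6, which infers the existence of pure observed surrogates from that of pure latent children. Under $U\to V$, no two observed descendants of $V$ are independent given $V$.

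### 4.3 Non-Identifiability from the Full Distribution

One might hope to keep Condition 1 and replace GIN by a stronger tool. We now rule this out.

Let $D$ and $D'$ be DAGs on $\{1,\dots,k\}$, and let $a\ge3$ and $n\ge2ka$. The graph $\mathcal G[D,D']$ has observed variables $X_1,\dots,X_n$ and scalar latent variables $U_i$ and $W_{ij}$, for $i\le k$ and $j\le a$. Its edges are:

- $U_h\to U_i$ for each edge $h\to i$ of $D$;
- $U_h\to W_{i1}$ for each edge $h\to i$ of $D'$;
- $U_i\to W_{ij}$ for all $i,j$;
- $W_{ij}\to X_l$ for all $i,j,l$.

Each set $\{U_i\}$ has the pure children $W_{i2},\dots,W_{ia}$ and at least three neighbors. The set of all $W_{ij}$ has $n$ pure children and $n+k$ neighbors. Hence Condition 1 holds for generic weights. By increasing $a$ and then $n$, we can also meet it with $2p$ replaced by any function of $p$.

**Theorem 5 (Exchange of Latent DAGs).** For almost all weights and variances on $\mathcal G[D,D']$, and all non-Gaussian noise distributions with those variances, there is a model on $\mathcal G[D',D]$ with the same distribution of $\mathbf X$. Both models are rank-faithful.

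The $U_i$ are exactly the latent variables without observed children. Their causal graph is $D$ in one model and $D'$ in the other. The two graphs have equally many variables and edges, so sparsity cannot decide between them.

**Example 3.** Take $D$ complete and $D'$ empty. The same distribution is then generated by $k$ top-level variables that are pairwise directly causally related, and by $k$ that are mutually independent.

Xie et al. (2024) note that the order inside a latent set is not identifiable. Theorem 5 shows that ambiguity inside one set can spread to all edges between the sets above it. These pairs are instances of the equivalence studied by Dai et al. (2026); the new point is that they lie within Condition 1. Our proof uses the scaling-indicator substitution of Bollen (1996), applied to indicators that are themselves latent.

## 5. Conclusion

For latent sets of equal size, GIN needs exactly $2p-\lfloor(p-1)/\Delta\rfloor$ pure children. For unequal sizes, the defect takes the place of the count. In unrestricted hierarchies, no count of pure children guarantees identifiability by any method.

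All results are at the population level. The negative results carry over to every larger model class. The positive results assume block graphs, and so exclude cross-loadings and edges among observed variables. For unequal sizes they also take the measurement trees as given. Locating latent sets of unequal size and positive defect by GIN alone remains open.

## Appendix A. Proofs

We use two published results.

**Darmois–Skitovitch Theorem** (Kagan et al., 1973). If two linear combinations of finitely many independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.

A *trek* from $\mathbf A$ to $\mathbf B$ is a pair of directed paths, possibly of length zero, that start at a common *top* and end in $\mathbf A$ and $\mathbf B$ respectively. A pair $(C_{\mathbf A},C_{\mathbf B})$ *t-separates* $\mathbf A$ from $\mathbf B$ if every trek meets $C_{\mathbf A}$ on its $\mathbf A$-side or $C_{\mathbf B}$ on its $\mathbf B$-side.

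**Trek Separation Theorem** (Sullivant et al., 2010, Theorem 2.8). The largest rank of $\Sigma_{\mathbf A,\mathbf B}$ over the parameters of a DAG is the minimum of $|C_{\mathbf A}|+|C_{\mathbf B}|$ over t-separating pairs.

### Proof of Lemma 1

Let $a$ be an ancestor of $z$. Subtracting the parent columns from column $a$ gives
$$\det\Sigma_{\{z\}\cup\mathrm{Pa}(a),\{a\}\cup\mathrm{Pa}(a)}=M_{za}\operatorname{Var}(\varepsilon_a)\det\Sigma_{\mathrm{Pa}(a),\mathrm{Pa}(a)}.$$
This is not identically zero in the parameters, so rank faithfulness gives $M_{za}\ne0$. By the Darmois–Skitovitch theorem, $\omega^\top\mathbf Y$ is therefore independent of $\mathbf Z$ if and only if $\omega^\top M_{\mathbf Y,\mathrm{An}(\mathbf Z)}=0$. Call the space of these vectors $\Omega$. It is determined by the distribution of $\mathbf X$.

Since $\mathrm{An}(\mathbf Z)$ is an invertible linear function of its own noise terms, $M_{\mathbf Y,\mathrm{An}(\mathbf Z)}$ has the same rank as $\Sigma_{\mathbf Y,\mathrm{An}(\mathbf Z)}$. If $K$ is a cut, then $(\emptyset,K)$ t-separates $\mathrm{An}(\mathbf Z)$ from $\mathbf Y$. Conversely, the union of any t-separating pair is a cut. So this rank is $\tau$.

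Finally, $\Omega$ has dimension $|\mathbf Y|-\tau$ and lies in the left null space of $\Sigma_{\mathbf Y,\mathbf Z}$, which has dimension $|\mathbf Y|-\rho$. GIN says that these spaces are equal and nonzero. Their equality persists on restricting to vectors supported on a subset of $\mathbf Y$. ∎

### Proof of Lemma 2

(a) All nodes of $S\cup\{v\}$ lie in $\mathrm{An}(\mathbf Z)$. The paths from each $w\in S$ to $\mathbf Y_w$ and from $v$ to $\mathbf Q$ form $|\mathbf Y|$ disjoint paths.

(b) The paths to the sets $\mathbf Y_w$ leave $t(P\cap S)+p(P\setminus S)\ge|\mathbf Q|$ variables of $P$ unused, all in $\mathrm{An}(\mathbf Z)$. Continuing $|\mathbf Q|$ of them through $v$ to $\mathbf Q$ again gives $|\mathbf Y|$ disjoint paths.

(c) No node in the tree of $v$, or in the subtrees of the groups $B_w$, is an ancestor of $\mathbf Z$. Hence the variables of $S$ form a cut, and
$$\tau\le p(S)=|\mathbf Y|-|\mathbf Q|+t(S)<|\mathbf Y|.$$
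Make each variable of each $w\in S$ the top of a trek. Its $\mathbf Z$-side goes to $\mathbf Z_w$. Its $\mathbf Y$-side goes to $\mathbf Y_w$ or, for the $t(S)$ remaining variables, through $v$ to $\mathbf Q$. We can take the $\mathbf Z$-sides pairwise disjoint and the $\mathbf Y$-sides pairwise disjoint. So $\rho\ge p(S)$, and Lemma 1 applies. ∎

### Proof of Theorem 1

Suppose the graphs are GIN-equivalent. Fix $v$, let $N$ be its non-descendants in $D$, and let $S$ and $S'$ be its parents in $D$ and $D'$. By Lemma 2(c), the test with $N$, $S$ and $|\mathbf Q|=t(S)+1$ holds in $\mathcal G(D)$, and hence in $\mathcal G(D')$.

By Lemma 2(a), $v$ is not an ancestor of $N$ in $D'$. As $v$ was arbitrary, every ancestral relation of $D'$ holds in $D$. In particular $S'\subseteq N$. Lemma 2(b), applied in $D'$, now gives $t(S'\cap S)+p(S'\setminus S)\le t(S)$. Equivalently,
$$p(S'\setminus S)\le t(S\setminus S').$$
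It follows that $t(S')\le t(S)<p_v$. So the test with $N$, $S'$ and $|\mathbf Q|=t(S')+1$ is available. It holds in $\mathcal G(D')$, and hence in $\mathcal G(D)$. Lemma 2(b), applied in $D$, gives
$$p(S\setminus S')\le t(S'\setminus S).$$
Adding the two inequalities shows that the sum of $p_w-t_w$ over the symmetric difference of $S$ and $S'$ is at most zero. Every term is positive, so $S=S'$. ∎

### Proof of Theorem 2

Put $S=P\cup\{u\}$. If $t(S)<p_v$, then the test of Lemma 2 with $N=S$ and $\mathbf Q=\mathbf Z_v$ holds in $\mathcal G_1$ by (c) and fails in $\mathcal G_2$ by (a). The other inequality is symmetric. From now on, assume both inequalities hold.

*The ranks agree.* Take parameters on $\mathcal G_1$. Regress $v$ on $P$, and then $u$ on $P\cup\{v\}$. Apply invertible linear maps to $u$ and to $v$ that make the two residual covariance matrices diagonal, and absorb their inverses into the outgoing weights. Since edges between nodes are complete, this gives parameters on $\mathcal G_2$ with the same covariance of $\mathbf X$. By symmetry, the graphs generate the same observed covariance matrices, so they share one function $\rho$.

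*The GIN conditions agree.* Subscripts 1 and 2 refer to the two graphs. By Lemma 1 and symmetry, it suffices to show that $\rho=\tau_1$ implies $\tau_2\le\tau_1$. Let $K$ be a minimum cut in $\mathcal G_1$, so $|K|=\rho$.

*Case 1: $\mathbf Z$ meets the tree of $v$.* Then $\mathrm{An}_1(\mathbf Z)$ contains all roots and contains $\mathrm{An}_2(\mathbf Z)$. Every path in $\mathcal G_2$ from $\mathrm{An}_2(\mathbf Z)$ to $\mathbf Y$ has a final segment that lies in one tree and starts in $\mathrm{An}_1(\mathbf Z)$. So $K$ is a cut in $\mathcal G_2$.

*Case 2: $\mathbf Z$ meets neither the tree of $u$ nor that of $v$.* The ancestor sets agree. A path from $\mathrm{An}_2(\mathbf Z)$ that uses $v\to u$ enters $v$ from $P$, and can go directly to $u$ instead. Again $K$ is a cut in $\mathcal G_2$.

*Case 3: $\mathbf Z$ meets the tree of $u$ but not that of $v$.* Then $\mathrm{An}_1(\mathbf Z)$ contains $S$, and $\mathrm{An}_2(\mathbf Z)=\mathrm{An}_1(\mathbf Z)\cup v$. We may assume that some path in $\mathcal G_2$ from $\mathrm{An}_2(\mathbf Z)$ to $\mathbf Y$ avoids $K$. From its last vertex in $\mathrm{An}_2(\mathbf Z)$ onward, it lies in one tree, so that vertex must belong to $v$. In $\mathcal G_1$, every variable of $S$ is a parent of this vertex. Hence $K$ contains all variables of $S$. Let $K_0$ be the rest of $K$.

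For $w\in S$, let $A'_w$ be the children of $w$ in its tree that are ancestors of $\mathbf Z$, and let $B'_w$ be the others. Let $C$ contain, for each $w\in S$, the variables of either $w$ or $A'_w$, whichever are fewer.

The pair $(C,K_0)$ t-separates $\mathbf Z$ from $\mathbf Y$ in $\mathcal G_1$. Indeed, if the top of a trek lies in a root, then its $\mathbf Z$-side passes through both $w$ and $A'_w$ for some $w\in S$. Otherwise its $\mathbf Y$-side avoids all roots and so meets $K_0$. Therefore
$$p(S)+|K_0|=\rho\le\sum_{w\in S}\min\{p_w,p(A'_w)\}+|K_0|.$$
This forces $p(A'_w)\ge p_w$ for every $w\in S$. By the definition of the defect, $\min\{p_w,p(B'_w)\}\le p_w-t_w$.

Let $K'$ consist of $K_0$, the variables of $v$, and, for each $w\in S$, the variables of either $w$ or $B'_w$, whichever are fewer. Then
$$|K'|\le|K_0|+p_v+p(S)-t(S)\le|K|.$$
Take any path in $\mathcal G_2$ from $\mathrm{An}_2(\mathbf Z)$ to $\mathbf Y$, and consider its last vertex in $\mathrm{An}_2(\mathbf Z)$. If that vertex is not in a root, the path meets $K_0$. If it is in $w\in S$, the path passes through both $w$ and $B'_w$. Otherwise it is in $v$. So $K'$ is a cut in $\mathcal G_2$, and $\tau_2\le\tau_1$. ∎

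### Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 when $\Delta t<p$. Otherwise apply Theorem 2 with $|P|=\Delta-1$.

For Corollary 2, we must find the least $m$ that forces zero defect. Let $m\ge\max(p+q,3p-2)$. If some child has size at least $p$, use it as the first group, which leaves total size at least $m-q\ge p$. Otherwise add children to the first group until its size reaches $p$. Its size is then at most $2p-2$, which again leaves at least $p$.

Conversely, one child of size $q$ together with $p-1$ observed children gives positive defect and total size $p+q-1$. For $p\ge2$, three children of size $p-1$ give defect one and total size $3p-3$. In both cases, complete the tree by giving each latent child enough observed children. ∎

### Proof of Theorem 3

*Part 2.* Take $\Delta+1$ roots, each with $2p-\lceil p/\Delta\rceil\ge\max(m,p)$ observed children. Each has defect $\lceil p/\Delta\rceil$, so the two graphs of Theorem 2 are test-equivalent. Each latent node has at most $\Delta$ parents, at least two latent neighbors and an observed child. Hence both graphs lie in $\mathcal H(p,m,\Delta)$.

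*Part 1.* Here $m\ge p+1$, so each latent node has at least two pure child nodes. Call a node that is not pure a *core* node. Parents of core nodes are core.

The *tree* of a node $v$ consists of $v$ and all nodes reachable from it through pure nodes. Let $O(v)$ be its observed variables, so that $|O(v)|\ge p_v$, and let $O(F)=\bigcup_{v\in F}O(v)$. The graph has the form $\mathcal G(D)$ for a DAG $D$ on the core nodes and their trees.

Using one latent child or $p$ observed children as $A_v$ gives $t_v\le\max(0,2p-m)$, and hence $\Delta t_v<p$. By Theorem 1, it suffices to prove that GIN-equivalent graphs $\mathcal G,\mathcal G'$ in the class have the same trees.

**Step 1: Bottlenecks.** Call $\mathbf W\subseteq\mathbf X$ a *bottleneck* if $|\mathbf W|\ge p+1$ and, with $\mathbf Z=\mathbf X\setminus\mathbf W$, the condition $\mathrm{GIN}(\mathbf Z,\mathbf Y)$ holds for all $\mathbf Y\subseteq\mathbf W$ of size $p+1$ and for none of size one. The two graphs have the same bottlenecks.

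*Claim A. For each bottleneck $\mathbf W$, some latent node $s$ is an ancestor of every element of $\mathbf W$ and meets every directed path from $\mathrm{An}(\mathbf Z)$ to $\mathbf W$.*

By Lemma 1, the rows of $M_{\mathbf W,\mathrm{An}(\mathbf Z)}$ are nonzero, and any $p+1$ of them are dependent. So every element of $\mathbf W$ is reachable from $\mathrm{An}(\mathbf Z)$, and there is a cut of size at most $p$. A cut containing no whole latent node would have to contain all of $\mathbf W$. The cut is therefore a single latent node, which proves the claim.

A *family* of a latent node $u$ is a set of its pure children of one of three kinds:

- $p+1$ observed nodes;
- one latent node and one observed node;
- two latent nodes, provided that $u$ has a further latent neighbor.

A family has total size at least $p+1$, and none of its proper subsets does. The neighbors of $u$ outside a family have total size at least $p$. Any two pure children of $u$ are joined by a chain of overlapping families. For the last statement, note that if all pure children are latent, then $u$ has at least three latent neighbors.

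*Claim B. If $F$ is a family of $u$, then $O(F)$ is a bottleneck.*

Put $\mathbf Z=\mathbf X\setminus O(F)$. The node $u$ is a cut, so $\tau(\mathbf Z,O(F))\le p$.

At least $p$ elements of $\mathbf Z$ are joined to $u$ by treks. If $u$ is core, take the disjoint sets $O(w)$ for its neighbors $w\notin F$. If $u$ is pure, consider the core node whose tree contains $u$, and take the sets $O(w)$ for all its neighbors except the child leading to $u$. These neighbors have total size at least $p+1$.

Each of these $p$ elements is thus joined by a trek to each element of $O(F)$, so GIN fails for singletons. Now let $\mathbf Y\subseteq O(F)$ have size $p+1$. A pair of total size less than $p$ misses one of the $p$ elements, an element of $\mathbf Y$, and a variable of every latent node. It therefore misses a trek. So $\rho(\mathbf Z,\mathbf Y)\ge p$, and GIN holds. This proves the claim.

**Step 2: Matched nodes.** Match each observed node of $\mathcal G$ to itself in $\mathcal G'$. Recursively, match two latent nodes if their pure children are matched bijectively. Matched nodes have identical trees, and we identify them. A matched node is *active* if it is not a pure child of a matched node. The sets $O(c)$ of the active nodes partition $\mathbf X$. We must show that every node is matched.

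**Step 3: Transfer of families.** We claim that if a family $F$ in one graph consists of active nodes, then its members are pure children of a common node in the other graph.

Say $F$ is a family in $\mathcal G$. Put $\mathbf W=O(F)$, and let $s$ be the node given by Claims A and B in $\mathcal G'$. We work in $\mathcal G'$.

Suppose first that some unmatched node $w$ has $O(w)\subseteq\mathbf W$. By descending in its tree, we may assume that its pure children are all matched, and hence active. They belong to $F$ and have total size at least $p+1$. So they are all of $F$, as required.

Otherwise, every node outside the trees of the members of $F$ is an ancestor of $\mathbf X\setminus\mathbf W$. The node $s$ is not strictly inside one of these trees, because it is an ancestor of all of $\mathbf W$. For $c\in F\setminus\{s\}$, the paths from $c$ to $O(c)$ therefore avoid $s$. By Claim A, $c$ is not an ancestor of $\mathbf X\setminus\mathbf W$, and its parents form a nonempty subset of $F\cup\{s\}$. It also follows that its core children lie in $F$. Thus, if no edge joins two members of $F$, then $s\notin F$ and all members of $F$ are pure children of $s$.

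It remains to exclude an edge $c\to v$ with $c,v\in F$. Since $O(c)$ and $O(v)$ are disjoint, $v$ is core, and so is $c$. Take the test $(\mathbf Z,\mathbf Y)$ of Lemma 2 with $N=S=\mathrm{Pa}(v)$ and $|\mathbf Q|=t(S)+1$. By (c), GIN holds for $\mathbf Y$. By (b), it fails for both $\mathbf Y_c=\mathbf Y\cap O(c)$ and $\mathbf Y\setminus\mathbf Y_c$. For the latter set, we use $t(S\setminus\{c\})+p\ge|\mathbf Q|$.

In $\mathcal G$, however, $c$ is pure and is an ancestor of $\mathbf Z$. The part of any cut inside the tree of $c$ is then a cut for $\mathbf Y_c$, and the part outside is a cut for $\mathbf Y\setminus\mathbf Y_c$. Hence
$$\tau(\mathbf Z,\mathbf Y_c)+\tau(\mathbf Z,\mathbf Y\setminus\mathbf Y_c)\le\tau(\mathbf Z,\mathbf Y)<|\mathbf Y|.$$
By the last statement of Lemma 1, GIN holds for one of the two parts. This contradiction proves the claim.

By chaining families, we obtain the following consequence. If all pure children of a node in one graph are active, then they are pure children of a common node in the other.

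**Step 4: Every node is matched.** Suppose, say, that $\mathcal G$ has an unmatched node. Choose one, $u$, with no unmatched proper descendant. Its pure children form a set $C$ of active nodes. By Step 3, they are pure children of a node $u'$ of $\mathcal G'$, which is unmatched. As $u$ and $u'$ are not matched, $u'$ has a further pure child $c'$.

Choose a family $F$ of $u'$ consisting of $c'$ and a nonempty proper subset of $C$, as follows. If $c'$ is observed, use a latent member of $C$ if there is one, and $p$ observed members otherwise. If $c'$ is latent, use an observed member if there is one, and a latent member otherwise.

If $c'$ is matched, then it is active. Step 3 makes it a pure child of $u$, contradicting $c'\notin C$.

So $c'$ is unmatched. Write $O'$ for observed sets in $\mathcal G'$. By Claim B, $\mathbf W=O'(F)$ is a bottleneck. Let $s$ be the node given by Claim A in $\mathcal G$. Since $F$ contains one member of $C$ and omits another, $u$ is an ancestor of both $\mathbf W$ and $\mathbf X\setminus\mathbf W$. So $s$ is a descendant of $u$. Consequently, every element of $O'(c')$ is a descendant of $u$ in $\mathcal G$. None of them lies in $O(u)=O'(C)$.

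In the tree of $c'$, choose an unmatched node whose pure children are all active. By Step 3, these are pure children of a node $w$ of $\mathcal G$, which is unmatched. Thus $O(w)$ contains some $x\in O'(c')$. Because $x\notin O(u)$, a path from $u$ to $x$ passes through a core node after $u$. The tree of the last such node contains $x$, and therefore contains $w$. So $w$ is an unmatched proper descendant of $u$, a contradiction. ∎

### Proof of Theorem 4

Let $\mathcal G_0$ have no edges within $R$, and let $\mathcal G_D$ have an arbitrary DAG $D$ there. Then $\rho_0\le\rho_D$ and $\tau_0\le\tau_D$. Also
$$\rho_0\le\frac{|\mathbf Y|+|\mathbf Z|}{2}\le\frac{|\mathbf X|}{2}+|\mathbf Y\cap\mathbf Z|<dp+|\mathbf Y\cap\mathbf Z|.$$
Every cut and every t-separating pair contains $\mathbf Y\cap\mathbf Z$. One of size $\rho_0$ must therefore omit some variable $\ell$ of $P$ entirely.

Take a minimum t-separating pair in $\mathcal G_0$, and suppose that a trek of $\mathcal G_D$ avoids it. The top of this trek is latent. If it lies in $P$, go directly from the top to the last latent variable on each side. If it lies in $R$, do the same with $\ell$ as the new top. Either way, we obtain a trek of $\mathcal G_0$ avoiding the pair, which is impossible. So $\rho_D=\rho_0$; call this value $\rho$.

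If $\tau_D=\rho$, then $\rho\le\tau_0\le\tau_D$ gives $\tau_0=\rho$. Conversely, let $K$ be a cut of size $\rho$ in $\mathcal G_0$. Suppose that a path in $\mathcal G_D$ from $\mathrm{An}_D(\mathbf Z)$ to $\mathbf Y$ avoids it. If the path starts in $P$, its start lies in $\mathrm{An}_0(\mathbf Z)$, and we shorten it as above. If it starts in $R$, then $\mathbf Z$ contains a child of $R$, so $\ell\in\mathrm{An}_0(\mathbf Z)$, and we go from $\ell$ to its last latent variable. Both cases contradict the choice of $K$. So $\tau_D=\rho$, and Lemma 1 completes the proof. ∎

### Proof of Theorem 5

Rescale each $U_i$ so that the edge $U_i\to W_{i1}$ has weight one. With $W_j=(W_{1j},\dots,W_{kj})^\top$, the model reads
$$U=BU+\varepsilon,\quad W_1=(I-C)U+\eta_1,\quad W_j=A_jU+\eta_j\ \ (j\ge2),\quad\mathbf X=\Lambda W+e.$$
Here $B$ is supported on $D$, $C$ is supported on $D'$, and each $A_j$ is diagonal. Put $R=(I-C)^{-1}W_1$ and define
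$$U'=R-U,\qquad W'_1=(I-B)R,\qquad W'_j=W_j-A_jR\ \ (j\ge2).$$
Then $W'=TW$ for an invertible block triangular matrix $T$. Substitution gives
$$U'=CU'+\eta_1,\quad W'_1=(I-B)U'+\varepsilon,\quad W'_j=-A_jU'+\eta_j,\quad\mathbf X=\Lambda T^{-1}W'+e.$$
This is a model on $\mathcal G[D',D]$ for the same random vector $\mathbf X$. It has the same independent noise terms, with the roles of $\varepsilon$ and $\eta_1$ exchanged.

The parameter map sends $(B,C,A_j,\Lambda)$ to $(C,B,-A_j,\Lambda T^{-1})$ and permutes the variances. It is polynomial because $B$ and $C$ are nilpotent. Applying the construction twice gives the identity, so the map is a diffeomorphism and preserves null sets. Rescaling latent variables changes no rank, so rank faithfulness fails only on a null set in each normalized parameter space. Hence both models are rank-faithful for almost all parameters. ∎
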